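# Realizability of Approximate Correlated Equilibria in Accountable Concurrent Games with Unobserved Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical existence theorems for correlated equilibria in undiscounted stochastic games assume that actions are observed, so that a deviating player can be named and punished. In the concurrent games of formal verification, often only the states are visible. We show that states suffice in a large class of games, which we call *accountable*. For every $\varepsilon>0$, every finite accountable game with reachability and safety goals has a correlated $\varepsilon$-equilibrium whose controller has finite private memory and sees only states. The class allows any number of players. It contains the games in which at most two players move at each state, the games with at most one reachability goal, and the games with additive transitions. It also contains the reachability games in which, as long as some unmet goal is reachable, some player can meet his unmet goal with positive probability against all the others. A separate argument covers all deterministic reachability games. Finally, we show that memory is necessary, and that exact subgame-perfect correlated equilibria can fail to exist even if the controller sees everything. Existence in arbitrary probabilistic reachability games remains open.

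## 1 Introduction

A controller that coordinates autonomous agents can rarely force them to act. It can only make recommendations, and an agent follows them if that serves its own goal. Equilibrium analysis, or rational verification [1], studies such systems as games. The matching solution concept is the *correlated equilibrium* [2]: the controller privately recommends an action to each player, and no player gains by disobeying.

Rajasekaran, Raskin and Vardi [11] recently studied this concept in probabilistic concurrent games with reachability goals. They determined the complexity of *verifying* a memoryless controller and introduced a subgame-perfect refinement. They left open the *realizability* problem, which asks whether a suitable controller exists at all. In their model, the controller reads the state, and each player reads the states and his own recommendations. Nobody sees the actions of the others.

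Memoryless controllers are too weak in general, so it is natural to allow memory and an error of $\varepsilon$. If actions are observed, existence is then well understood. Solan and Vieille [15] proved it for all finite stochastic games with long-run average payoffs. Mashiah-Yaakovi [9] and Flesch and Solan [6] treated Borel payoffs, and a recent preprint [18] obtains $\varepsilon$-Nash equilibria in that generality. For safety goals, Secchi and Sudderth [14] obtained exact Nash equilibria. All of these results assume that actions are observed.

Without that assumption, two difficulties arise. First, a deviation may only shift transition probabilities, in which case it leaves no proof. Second, when something has clearly gone wrong, several players may be suspects, and punishing one may reward another. These difficulties have been studied for pure equilibria of deterministic games [3] and for repeated games with a mediator [13]. To our knowledge, the theorem of Solan and Vieille has not been extended to multi-player stochastic reachability games with unobserved actions.

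In this paper, we give such an extension for *accountable* games. Roughly, a game is accountable if every state that is not already stable can be assigned to one player who is able to make progress from it alone. Our main result (Theorem 13) is that every accountable game with reachability and safety goals has a correlated $\varepsilon$-equilibrium with a finite-memory controller that sees only states. Theorem 14 shows that four broad classes of games are accountable. Theorem 15 proves existence for deterministic reachability games, accountable or not. We do not settle the remaining games. Finally, Theorem 16 gives an accountable game that has no memoryless correlated $\varepsilon$-equilibrium for small $\varepsilon$ and no exact subgame-perfect correlated equilibrium.

Our controller gives each player a *secret budget* of delay and punishes him if he exhausts it. It makes no attempt to detect other deviations. We show that the recommendations can be chosen so that deviating under budget $k$ is worth little more than obeying under budget $k+1$. When the budget is random, the gains cancel.

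Several ingredients are borrowed. The reduction to a zero-sum game between controller and deviators is due to Hart and Schmeidler [8] and Nau and McCardle [10]. Averaging the iterates of a deviation so that the errors telescope is the device behind the expected fixed points of [17]. Statistical review of a player goes back at least to Radner [12]. The new ingredient is the budgets, which make the iterates terminate while keeping the players' recommendations independent.

## 2 Preliminaries

We use the model of [11], extended with safety goals and with memory for the controller.

**Definition 1.** A *game* $G=\langle Q,q_{\sf init},\Pi,A,\mathcal A,\delta,(R_i)_{i\in\Pi}\rangle$ consists of:

1. a finite set of states $Q$, with initial state $q_{\sf init}$;
2. a set $\Pi$ of $N$ players;
3. a finite set of actions $A$, and non-empty sets $\mathcal A(q,i)\subseteq A$ of available actions;
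4. a distribution $\delta(q,a)\in{\sf Dist}(Q)$ for every state $q$ and available joint action $a$;
5. a set $R_i\subseteq Q$ for every player.

Each player is either a *reachability* player, who wins if $R_i$ is visited, or a *safety* player, who wins if $R_i$ is never visited. A player's payoff is his probability of winning.

All actions below are understood to be available. We write $a[i\mapsto b]$ for $a$ with Player $i$'s action replaced by $b$, and $\delta(q,a)\cdot f$ for the expectation of $f:Q\to\mathbb R$ under $\delta(q,a)$.

**Throughout, we assume that no transition leaves any $R_i$.** This is without loss of generality, since we can record in the state which of the sets have been visited. The record is a function of the visible history, so nobody's information changes. All conditions on games refer to this normal form.

The *status* of a state $q$ is $\{i: q\in R_i\}$. Let $c_i(q)\in\{0,1\}$ be the payoff of Player $i$ if the status never changes after $q$. Player $i$ is *live* at $q$ if he is a reachability player, $q\notin R_i$, and some sequence of positive-probability transitions leads from $q$ to $R_i$.

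**Definition 2.** A *state-based controller* $D$ has a finite set of memory values, one of which is drawn at the start. In each round, it draws a joint action $a$ from a distribution that depends on its memory and the current state $q$, and it shows $a_i$ to Player $i$ only. It then updates its memory from the old value, $q$, the recommendation $a$, and the next state. The memory is hidden from the players.

The controller never learns which actions were played. With a single memory value, this is the controller advice of [11], which we call *memoryless*.

**Definition 3.** A *strategy* for Player $i$ is a function $\pi_i:(Q\times A)^+\to{\sf Dist}(A)$. Its input is the sequence of states and of his own recommendations so far.

We write $\rho_i(D)$ for the payoff of Player $i$ when everybody obeys $D$, and $\rho_i(D,\pi_i)$ for his payoff when he alone switches to $\pi_i$.

**Definition 4 (Correlated $\varepsilon$-Equilibrium).** A controller $D$ is a *correlated $\varepsilon$-equilibrium* if $\rho_i(D,\pi_i)\le\rho_i(D)+\varepsilon$ for all $i$ and $\pi_i$. For $\varepsilon=0$, we call it an *exact* correlated equilibrium.

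A randomized strategy is a mixture of deterministic ones, as its random choices can be drawn in advance. It therefore suffices to consider deterministic deviations.

## 3 Constructions

We first identify states from which an equilibrium is immediate. We then define the protocols with which the controller drives the game to those states.

### 3.1 Traps and Accountable Games

Let $S\subseteq Q$. At a state $q$, a joint action $a$ *stays in* $S$ if $\delta(q,a)$ is supported in $S$. It *confines* Player $i$ to $S$ if $a[i\mapsto b]$ stays in $S$ for every $b$.

**Definition 5 (Trap).** A *trap* is a set $S$ of states of equal status such that, at each $q\in S$, a single joint action stays in $S$ and confines to $S$ every player who is live at $q$.

Let $Z$ be the union of all traps. For each $q\in Z$, fix a trap containing $q$ and a joint action $a^0(q)$ as in the definition.

**Lemma 6.** *Let $D$ be a memoryless advice that recommends $a^0$ on $Z$. From $q\in Z$, Player $i$ receives $c_i(q)$ under $D$, and no deviation gives him more.*

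**Definition 7 (Accountable Game).** A game is *accountable* if the states outside $Z$ can be listed as $q_1,\dots,q_n$, and each can be given an *owner* in $\Pi$, so that the following holds. For each $m$, with $S_m=\{q_m,\dots,q_n\}$, either

1. no joint action at $q_m$ stays in $S_m$, or
2. the owner of $q_m$ is live at $q_m$, and no joint action at $q_m$ confines him to $S_m$.

Intuitively, an owner who tries all of his actions has a positive chance of moving the game closer to $Z$, whatever the others do. They may still influence the size of that chance and the state that is reached. The condition depends only on which transitions have positive probability.

Until the end of Section 6.1, we fix an accountable game and an accuracy $\eta>0$.

### 3.2 Guarantees and Threats

We need the following facts about the zero-sum game between one player and the rest. They are variants of classical results of Everett [4].

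**Lemma 8.** *For each Player $i$ there are mixed actions $g_i(q)$ for $q\notin Z$, a function $w_i:Q\to[0,1]$, and a memoryless advice $D^i$ such that:*

1. *$g_i(q)$ has full support whenever Player $i$ is live at $q$.*
2. *$w_i=c_i$ on $Z$, and for every $q\notin Z$ and every joint action $a$,*
$$w_i(q)\le \mathbb E_{b\sim g_i(q)}\big[\delta(q,a[i\mapsto b])\cdot w_i\big].$$
3. *From any state $q$, no strategy gives Player $i$ more than $w_i(q)+\eta$ against $D^i$.*

The proofs of Lemmas 6 and 8 are in Appendix B.

A step from $q_m$ *stalls* if it ends in $S_m$, and it *descends* otherwise. By Definition 7 and Lemma 8(1), there is a $\theta>0$ with the following property. If the owner $i$ of $q$ plays $g_i(q)$, then the step from $q$ descends with probability at least $\theta$, for all actions of the others. We fix positive integers $K$ and $L$ with
$$K\ge 1/\eta,\qquad T(1-\theta)^L\le\eta,\qquad\text{where } T=(KL+1)^n. \tag{1}$$
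This is possible because $T$ is polynomial in $L$.

### 3.3 Protocols

A *history* is a finite sequence of states that starts at $q_{\sf init}$. Given a history $h$ and a state $q\notin Z$, list in order the steps of $h$ that start at $q$. A *run* at $q$ is a block of stalling steps that are consecutive in this list. The *delay* $\ell_i(h)$ is the length of the longest run at a state owned by Player $i$, or $0$ if there is none.

Delays never decrease. A step raises at most one player's delay, and by at most one. A step into $Z$ raises none.

Let $H$ be the set of histories that avoid $Z$ and satisfy $\ell_i(h)<KL$ for all $i$. It is closed under prefixes.

**Lemma 9.** *Every history in $H$ has fewer than $T$ states.*

*Proof.* Let $v_m$ count the occurrences of $q_m$, and let $d_m$ count the descending steps from $q_m$. These steps end at distinct occurrences of $q_1,\dots,q_{m-1}$, so $d_m\le v_1+\dots+v_{m-1}$. The stalling steps from $q_m$ form at most $d_m+1$ runs. Allowing for an occurrence at the end of the history,
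$$v_m\le d_m+(d_m+1)(KL-1)+1=(d_m+1)KL.$$
Hence $1+v_1+\dots+v_m\le(KL+1)(1+v_1+\dots+v_{m-1})$, and the claim follows by induction. ∎

A *plan* for Player $i$ assigns one of his actions to each history in $H$.

**Definition 10 (Protocol).** A *protocol* $P=(s_i,k_i)_{i\in\Pi}$ gives each player a plan $s_i$ and a *budget* $k_i\in\{1,\dots,K\}$. It is executed in two phases.

- In the first phase, the controller recommends $s_i(h)$ to each Player $i$ at history $h$. The phase ends as soon as the state is in $Z$, or $\ell_i(h)=k_iL$ for some $i$. In the latter case, Player $i$ is *accused*.
- In the second phase, the controller follows $D^i$ if Player $i$ was accused. Otherwise it follows a fixed memoryless advice that recommends $a^0$ on $Z$.

At most one player is accused. By Lemma 9, the first phase takes fewer than $T$ steps, and there are finitely many protocols. Drawing a protocol in secret and executing it is therefore a state-based controller.

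## 4 Payoffs Under a Protocol

In this section, we bound payoffs by quantities that depend on the first phase alone. Suppose that everybody follows his plan in $P$, and let $q^\tau$ be the state in which the first phase ends. Define
$$U_i(P)=\mathbb E\big[w_i(q^\tau)\,\mathbf 1\{\text{nobody is accused}\}\big],$$
$$V_i(P)=\mathbb E\big[w_i(q^\tau)\,\mathbf 1\{\text{no }j\ne i\text{ is accused}\}\big]+\mathbb P(\text{some }j\ne i\text{ is accused}).$$
Clearly $0\le U_i(P)\le V_i(P)\le 1$.

Let $\varphi$ be a deterministic strategy for Player $i$. If he applies $\varphi$ to the recommendations of a plan $s$, he in effect follows the plan
$$(\varphi\circ s)(q^0\cdots q^t)=\varphi\big((q^0,s(q^0)),\dots,(q^t,s(q^0\cdots q^t))\big).$$
Let $P[i,\varphi]$ be the protocol $P$ with $s_i$ replaced by $\varphi\circ s_i$ and all budgets unchanged. It depends only on the restriction of $\varphi$ to inputs of length less than $T$. We write $\Phi_i$ for the finite set of these restrictions.

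**Lemma 11.** *For every protocol $P$ and every deterministic strategy $\varphi$ of Player $i$,*
$$\rho_i(P)\ge U_i(P)\qquad\text{and}\qquad\rho_i(P,\varphi)\le V_i(P[i,\varphi])+\eta.$$

*Proof.* If nobody is accused, then $q^\tau\in Z$, and obedience yields $c_i(q^\tau)=w_i(q^\tau)$ by Lemma 6. This gives the first inequality.

The end of the first phase is determined by the states and the budgets. Hence the first phase of $P$ under the deviation $\varphi$ has the same distribution of states as the first phase of $P[i,\varphi]$ under obedience. Afterwards, Player $i$ receives at most $w_i(q^\tau)$ if nobody was accused (Lemma 6), at most $w_i(q^\tau)+\eta$ if he was accused (Lemma 8), and at most $1$ otherwise. ∎

## 5 Neutralizing a Deviation

Suppose for now that the controller knows how each player intends to deviate. It could recommend plans that these deviations leave unchanged, but such plans might stall forever, and then somebody would be accused. Instead, it applies each deviation repeatedly to its own recommendations. Each application is cut off at the point where the deviator would be accused, and is completed with the guarantee $g_i$.

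**Lemma 12 (Budget Shifting).** *For any distributions $\nu_i\in{\sf Dist}(\Phi_i)$, $i\in\Pi$, there is a protocol $P$ such that*
$$\sum_{i\in\Pi}\Big(\mathbb E_{\varphi\sim\nu_i}\big[V_i(P[i,\varphi])\big]-U_i(P)\Big)\le N(2N+1)\eta .$$

*Proof.* We construct a random protocol that satisfies the bound in expectation. For each player $i$ and each $k\le K$, draw the following, all independently:

- a strategy $\varphi_i^k\sim\nu_i$;
- a plan $z_i^k$ whose values $z_i^k(h)$ are independent, each distributed as $g_i(q)$ for the last state $q$ of $h$.

Define plans by $s_i^1=z_i^1$ and, for $k<K$,
$$s_i^{k+1}(h)=\begin{cases}(\varphi_i^k\circ s_i^k)(h)&\text{if }\ell_i(h)<kL,\\ z_i^{k+1}(h)&\text{if }\ell_i(h)\ge kL.\end{cases}\tag{2}$$
Finally, draw the budgets $k_i$ independently and uniformly from $\{1,\dots,K\}$, and let $P=(s_i^{k_i},k_i)_{i\in\Pi}$. The random objects of different players are independent. Probabilities below are over both these objects and the play.

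*Step 1: accusations are rare.* Suppose that Player $j$ has plan $s_j^k$ and budget $k$, and that the other players' plans and budgets are independent of his random objects. We claim that he is accused with probability at most $\eta$.

Condition on all random objects except $z_j^k$. At a history with $\ell_j(h)\ge(k-1)L$, Player $j$ plays $z_j^k(h)$. No history occurs twice in a play, so this is a fresh draw from $g_j$. If he owns the current state, the step then stalls with conditional probability at most $1-\theta$.

He is accused only if a run at one of his states reaches length $kL$. The last $L$ steps of that run all start at histories with $\ell_j(h)\ge(k-1)L$. For a given round, the probability that such a block of $L$ steps begins in that round is at most $(1-\theta)^L$. There are fewer than $T$ rounds, so the claim follows from (1).

*Step 2: deviating under budget $k$ versus obeying under budget $k+1$.* Fix a player $i$. Let $P^k$ be the random protocol obtained by setting $k_i=k$, and put
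$$U^k=\mathbb E\,U_i(P^k),\qquad V^k=\mathbb E\,V_i(P^k[i,\varphi_i^k]).$$
We claim that
$$V^k\le U^{k+1}+2N\eta\qquad\text{for all }k<K. \tag{3}$$

Let $\tau$ and $\tau'$ be the ends of the first phases of $P^k[i,\varphi_i^k]$ and $P^{k+1}$, respectively. The other players have the same plans and budgets in the two protocols. By (2), the two plans of Player $i$ agree as long as $\ell_i<kL$. We can therefore couple the two plays so that they coincide up to time $\tau$, and then $\tau\le\tau'$.

If $\tau<\tau'$, then $\ell_i=kL$ at time $\tau$. From then until $\tau'$, Player $i$ plays fresh draws from $g_i$ in $P^{k+1}$, at states outside $Z$. By Lemma 8(2), the value of $w_i$ is a submartingale over this bounded interval. Thus
$$\mathbb E\,w_i(q^\tau)\le\mathbb E\,w_i(q^{\tau'}).$$
Step 1 applies to every $j\ne i$ in $P^k[i,\varphi_i^k]$, and to every player in $P^{k+1}$. It gives
$$V^k\le\mathbb E\,w_i(q^\tau)+(N-1)\eta,\qquad U^{k+1}\ge\mathbb E\,w_i(q^{\tau'})-N\eta.$$
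These three inequalities prove (3).

*Step 3: the gains telescope.* The strategy $\varphi_i^k$ has distribution $\nu_i$ and is independent of $P^k$. So the expectation of Player $i$'s term in the lemma is
$$\frac1K\sum_{k=1}^K(V^k-U^k)=\frac{V^K-U^1}{K}+\frac1K\sum_{k=1}^{K-1}(V^k-U^{k+1})\le\frac1K+2N\eta.$$
By (1), this is at most $(2N+1)\eta$. Summing over the players completes the proof. ∎

## 6 Realizability

### 6.1 Accountable Games

The minimax theorem now removes the assumption that the controller knows the deviations.

**Theorem 13.** *Let $G$ be an accountable game with reachability and safety goals. For every $\varepsilon>0$, some state-based controller is a correlated $\varepsilon$-equilibrium in $G$.*

*Proof.* Take $\eta=\varepsilon/(4N^2)$. Consider the finite zero-sum game in which the minimizer picks a protocol $P$, the maximizer picks a tuple $(\varphi_i)_i\in\prod_i\Phi_i$, and the payoff is
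$$\sum_{i\in\Pi}\big(V_i(P[i,\varphi_i])-U_i(P)\big).$$
A mixed strategy of the maximizer matters only through its marginals $\nu_i$. By Lemma 12, the value of this game is at most $N(2N+1)\eta$. By the minimax theorem, there is a distribution $\Lambda$ over protocols that holds the expected payoff to this bound against every tuple.

Fix $i$ and $\varphi\in\Phi_i$, and take $\varphi_j$ to be the obedient strategy for each $j\ne i$. The term of each such $j$ is $V_j(P)-U_j(P)\ge0$. Hence
$$\mathbb E_{P\sim\Lambda}\big[V_i(P[i,\varphi])-U_i(P)\big]\le N(2N+1)\eta.$$
Let $D$ draw $P\sim\Lambda$ in secret and execute it. By Lemma 11, every deterministic strategy $\varphi$ satisfies
$$\rho_i(D,\varphi)-\rho_i(D)\le(2N^2+N+1)\eta\le\varepsilon.\qquad\blacksquare$$

For rational inputs, the construction is effective. The objects built in the proof of Lemma 8 are first-order definable over the reals, so algebraic choices for them can be computed. The distribution $\Lambda$ is then the solution of a finite linear program. We make no claim of efficiency.

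### 6.2 Classes of Accountable Games

**Theorem 14.** *Each of the following conditions implies that a game is accountable, and hence that Theorem 13 applies to it.*

1. *At every state, at most two players have more than one action.*
2. *At most one player has a reachability goal.*
3. *Transitions are additive: $\delta(q,a)=\sum_j\delta_j(q,a_j)$ for non-negative vectors $\delta_j(q,a_j)$.*
4. *At every state that has a live player, some live Player $i$ can reach $R_i$ with positive probability whatever the others do.*

*Proof.* Build the list of Definition 7 greedily, starting from $S=Q\setminus Z$ and removing one state at a time. Suppose that the process gets stuck at a non-empty set $S$. Then at every $q\in S$, some joint action stays in $S$, and each live player is confined to $S$ by some joint action, which may depend on the player.

Statuses only grow along transitions. So these properties persist if we restrict $S$ to the states with one fixed status that is inclusion-maximal in $S$. We show that this restricted $S$ is a trap, which contradicts $S\cap Z=\emptyset$.

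(1) A player with only one action is confined by every joint action that stays in $S$. So the only case to check is that of two live players $i$ and $j$ who both have a choice. Some action of $j$ confines $i$, and some action of $i$ confines $j$. Played together, they confine both.

(2) There is at most one player to confine.

(3) If Player $i$ can be confined at $q$, then every $\delta_i(q,b)$ is supported in $S$. Every joint action that stays in $S$ therefore confines him.

(4)If Player $i$ is live at $q\in S$, then $S\cap R_i=\emptyset$. The others can confine him to $S$ for as long as he is live, and so keep him out of $R_i$ forever. By the hypothesis, no state of $S$ can then have a live player, and $S$ is a trap. ∎

Conditions (1)–(3) are unaffected by passing to the normal form of Section 2. Condition (1) covers turn-based games, and condition (2) covers all safety games.

### 6.3 Deterministic Reachability Games

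Call a game *separated* if, at each state, any two of the distributions $\delta(q,a)$ are equal or have disjoint supports. Deterministic games are separated, even if we add chance states at which actions have no effect. In a separated game, the controller notices every deviation that changes the transition, but it need not know who deviated. For reachability goals, one threat works against everybody. The idea of using limits of discounted equilibria comes from the theory with observed actions [15, 16].

**Theorem 15.** *Let $G$ be a separated game in which all goals are reachability goals. For every $\varepsilon>0$, some state-based controller with two memory values is a correlated $\varepsilon$-equilibrium in $G$.*

*Proof.* For $\lambda\in(0,1)$, give Player $i$ the payoff $(1-\lambda)^t$ if he first reaches $R_i$ at time $t$. Since $R_i$ is never left, this is a discounted stochastic game. By Fink's theorem [5], it has a profile $x^\lambda$ of independent memoryless strategies that is a Nash equilibrium from every state.

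Let $v_i^\lambda$ be the equilibrium payoffs. Then $v_i^\lambda=1$ on $R_i$, and for $q\notin R_i$,
$$v_i^\lambda(q)=(1-\lambda)\max_b\ \mathbb E_{a\sim x^\lambda(q)}\big[\delta(q,a[i\mapsto b])\cdot v_i^\lambda\big]. \tag{4}$$
Every action in the support of $x_i^\lambda(q)$ attains this maximum.

Along some sequence $\lambda\to0$, we have $x^\lambda\to x$ and $v^\lambda\to v$. Passing to the limit in (4) shows that $v_i$ is a supermartingale along the play when the others follow $x$. Thus $x$ holds each Player $i$ to an undiscounted payoff of at most $v_i$. Fix $\lambda$ with $v_i\le v_i^\lambda+\varepsilon$ for all $i$.

The controller draws its recommendations from $x^\lambda$. If a transition occurs that has probability zero under the recommended joint action, it raises an alarm and draws from $x$ forever.

Let $u_i(q)$ be the undiscounted payoff of $x^\lambda$ from $q$, and let $e_i=u_i-v_i^\lambda\ge0$. Fix a deviation of Player $i$. Let $X_t=u_i(q^t)$ before the alarm. If the alarm is raised on arrival at $q$, freeze $X_t$ at $v_i^\lambda(q)$.

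Suppose that, before the alarm, $a$ is recommended at $q\notin R_i$ and Player $i$ plays $b$. Either the distribution of the next state is unchanged and there is no alarm, or the alarm is certain. In both cases, the expectation of $X_{t+1}$ is at most
$$\delta(q,a[i\mapsto b])\cdot v_i^\lambda+\delta(q,a)\cdot e_i.$$
The other players' current recommendations are independent of $a_i$ and $b$. After averaging over them, (4) shows that $b=a_i$ maximizes this expression. For $b=a_i$, its average over $a$ is $u_i(q)$.

Inside $R_i$ we have $X_t=1$. So $X_t$ is a supermartingale with values in $[0,1]$, and it converges to some $X_\infty$. A play that is won without an alarm has $X_\infty=1$. After an alarm, Player $i$ receives at most $X_\infty+\varepsilon$. His payoff is therefore at most $u_i(q_{\sf init})+\varepsilon$, while obedience gives $u_i(q_{\sf init})$. ∎

## 7 Memoryless and Subgame-Perfect Advice

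We now give a game in which neither of the two concepts studied in [11] is realizable. It is a variant of the cyclic game of Flesch, Thuijsman and Vrieze [7].

For the subgame-perfect concept, we allow the most powerful controllers. A *monitoring* controller chooses its distribution as an arbitrary function of the past states, recommendations and played actions. It is an *exact subgame-perfect correlated equilibrium* if its continuation after every such record is an exact correlated equilibrium.

The *Volunteer Game* has three reachability players, indexed modulo $3$. At $q_{\sf init}$, each player either waits or quits. If all wait, the state does not change. If a set $J\neq\emptyset$ quits, the game moves to a chance state $q_J$. From there, it enters an absorbing state that lies in $R_i$ with probability $r_i(J)/5$, where:

- if $J=\{i\}$, then $r_i(J)=1$, $r_{i+1}(J)=0$ and $r_{i-1}(J)=5$;
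- if $|J|\ge2$, then members of $J$ get $2$ and non-members get $5$.

This game is separated, and it is accountable by Theorem 14(4). From now on we multiply all payoffs by $5$. Quitting always gives at least $1$. Direct calculation also gives
$$\sum_{i\in J}\big(r_i(J\setminus\{i\})-r_i(J)\big)\ge1\qquad\text{whenever }|J|\ge2. \tag{5}$$

**Theorem 16.** *In the Volunteer Game:*

1. *some state-based controller is an exact correlated equilibrium;*
2. *for all sufficiently small $\varepsilon$, no memoryless advice is a correlated $\varepsilon$-equilibrium;*
3. *no monitoring controller is an exact subgame-perfect correlated equilibrium.*

*Proof.* (1) In the first round, tell one uniformly chosen player to quit. Afterwards, tell everybody to wait. The chosen player cannot obtain more than $1$. Each of the others expects $5/2$ from waiting and $2$ from quitting.

(2) Take a memoryless correlated $\varepsilon$-equilibrium with $\varepsilon<1$. Its payoffs satisfy $y_i\ge1-\varepsilon$, so somebody is told to quit with positive probability. Let $\mu$ be the distribution of the set of quitters, given that it is non-empty, and write $\mu_i=\mu(\{i\})$. If $y_i'$ is Player $i$'s payoff from always waiting, then
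$$\mu_i(y_i-1)+\sum_{J\ni i,\ |J|\ge2}\mu(J)\big(r_i(J\setminus\{i\})-r_i(J)\big)=(1-\mu_i)(y_i'-y_i)\le\varepsilon.$$

Suppose that such advice exists for arbitrarily small $\varepsilon$, and pass to a limit point of $\mu$. Then $y_i\ge1$ for all $i$. Summing the display over $i$ and using (5), we find that $\mu$ is supported on singletons and that $\mu_i(y_i-1)=0$ for all $i$.

Now $y_i=\mu_i+5\mu_{i+1}$, so the payoffs sum to $6$. Hence some $y_i>1$, which forces $\mu_i=0$. Then $\mu_{i-1}=y_{i-1}\ge1$, and so $y_i=0$. This is a contradiction.

(3) Suppose that such a controller exists. We first show that, after every record that ends in $q_{\sf init}$, each Player $i$ receives strictly more than $1$.

If only Player $i$ were ever told to quit, Player $i+1$ would receive $0$ and would deviate. So there is a first round $t$ in which, under obedience, another player is told to quit with positive probability. Let Player $i$ obey before round $t$ and quit in round $t$. He then always receives at least $1$, and he receives $2$ with positive probability. This proves the claim.

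Now consider the deviation in which Player $i$ waits in the current round and obeys afterwards. Let $J$ be the set of players who are told to quit. If $i\notin J$, the deviation changes nothing. If $J=\{i\}$, he gains strictly, by the claim. If $|J|\ge2$, the gains of the three players have a positive sum, by (5).

In equilibrium, none of the three expected gains is positive. So $J=\emptyset$ with probability $1$ after every record. Then all payoffs are $0$, which contradicts the claim. ∎

## 8 Conclusion

In this paper, we studied the realizability of correlated equilibria when only states are visible. With finite private memory and an arbitrarily small error, a suitable controller always exists in accountable games (Theorems 13 and 14) and in separated reachability games (Theorem 15). Memory cannot be dropped, and exact subgame perfection can be unattainable even with full monitoring (Theorem 16).

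Three questions remain. The first is whether every probabilistic reachability game has a state-based correlated $\varepsilon$-equilibrium. Appendix A shows where our argument stops. The second is whether state-based controllers can be made approximately subgame-perfect in accountable games, since the threats $D^i$ need not be credible. The third is how much memory is needed, as our bound is very large.

## Appendix A: Examples

**Why the budgets are secret.** Change the Volunteer Game so that a round with quitters leaves $q_{\sf init}$ only with probability $1/2$. The game is still accountable, but it is no longer separated, and a refusal to quit looks like bad luck. The owner of $q_{\sf init}$ can be blamed only after a long delay. Lemma 12 allows him to use up that delay in any way he likes, because the same behavior is recommended under the next budget. This comparison needs the same deviation to face many budgets, so the budget must not be announced.

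**A game that is not accountable.** Three reachability players each choose a bit at $q_{\sf init}$. If the bits are all equal, then with probability $1/2$ the game enters an absorbing state in which everybody wins. Otherwise it remains in $q_{\sf init}$.

Each player can be confined to $\{q_{\sf init}\}$, by letting the other two play different bits. No joint action confines all three, because the player in the minority can switch. Hence $q_{\sf init}$ lies in no trap and has no possible owner. The game has an obvious equilibrium, so accountability is not necessary for existence.

At such a state, the player who can make progress depends on the hidden actions of the others. A test for him would have to consult their recommendations. His plans $s_i^k$ would then depend on theirs, and the coupling in Step 2 of Lemma 12 would fail.

## Appendix B: Proofs of Lemmas in Section 3

**Proof of Lemma 6.** Under obedience, the play stays in $Z$ and keeps its status, so the payoff is $c_i(q)$. A player with $c_i(q)=1$ cannot improve, and a safety player with $c_i(q)=0$ has already lost.

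Consider a reachability player with $c_i(q)=0$. As long as he is live, each of his actions leads to a state of $Z$ with the same status, and hence to a state outside $R_i$. If he ceases to be live at such a state, then $R_i$ is no longer reachable. ∎

**Proof of Lemma 8.** Let $B=Z\cup R_i$. On $Z$, the advice $D^i$ recommends $a^0$. Outside $Z$, it recommends a fixed action to Player $i$, so that he learns nothing about the current recommendations of the others. By Lemma 6, once the play reaches $q\in B$, he receives at most $c_i(q)$ against $D^i$.

In both cases below, $w_i=c_i$ on $B$. Property (2) is then automatic on $R_i$, where $g_i$ can be arbitrary.

*Reachability players.* For $\lambda\in[0,1)$, let $Y_\lambda(q)$ be the set of mixed actions that give each action probability at least $\lambda/|\mathcal A(q,i)|$. Define a monotone operator on $[0,1]^Q$ by $F_\lambda(w)=c_i$ on $B$, and
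$$F_\lambda(w)(q)=\max_{y\in Y_\lambda(q)}\ \min_a\ \mathbb E_{b\sim y}\big[\delta(q,a[i\mapsto b])\cdot w\big]\qquad\text{for }q\notin B.$$
Let $w^\lambda$ be its least fixed point. As $\lambda\downarrow0$, the operators increase, so $w^\lambda$ increases to some $w\le w^0$. The operator $F_0$ is continuous and differs from $F_\lambda$ by at most $\lambda$. Hence $w$ is a fixed point of $F_0$, and so $w=w^0$.

Choose $\lambda>0$ with $w^0\le w^\lambda+\eta$. Let $w_i=w^\lambda$, and let $g_i(q)$ attain the maximum in $F_\lambda(w^\lambda)(q)$. This gives (1) and (2).

By the minimax theorem, at each $q\notin B$ there is a distribution over the others' actions under which the expected next value of $w^0$ is at most $w^0(q)$, whatever Player $i$ does. Let $D^i$ recommend it. Then $w^0$ is a supermartingale until $B$ is reached, and plays that never reach $B$ are lost for him. His payoff is thus at most $w^0(q)\le w_i(q)+\eta$, which is (3).

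*Safety players.* Property (1) is vacuous. Define $E_\lambda(u)=1-c_i$ on $B$, and
$$E_\lambda(u)(q)=(1-\lambda)\max_{x}\ \min_b\ \mathbb E_{a\sim x}\big[\delta(q,a[i\mapsto b])\cdot u\big]\qquad\text{for }q\notin B,$$
where $x$ ranges over distributions on the others' actions. For $\lambda>0$, this is a monotone contraction of $[0,1]^Q$, with fixed point $u^\lambda$. As $\lambda\downarrow0$, the functions $u^\lambda$ increase to a fixed point $u$ of $E_0$.

Put $w_i=1-u$. The minimax theorem, applied to $u=E_0(u)$, gives mixed actions $g_i(q)$ that satisfy (2).

Choose $\lambda>0$ with $u\le u^\lambda+\eta$, and let $D^i$ recommend a maximizer in $E_\lambda(u^\lambda)(q)$ at each $q\notin B$. Under any strategy of Player $i$, the process $(1-\lambda)^tu^\lambda(q^t)$, stopped on reaching $B$, is a bounded submartingale. Its limit is at most $1$, and it is $0$ unless $R_i$ is visited. So $R_i$ is visited with probability at least $u^\lambda(q)$, and his payoff is at most $1-u^\lambda(q)\le w_i(q)+\eta$. ∎
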